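\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{proposition}{section}
\numberwithin{corollary}{section}
\newcommand{\NOT}{\mathsf{NOT}}
\newcommand{\OR}{\mathsf{OR}}

\begin{document}

\title{From Boolean Equations to Matching with Diversity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short NP-Completeness Proof for Maximum Quotas}
\institute{}
\maketitle

\begin{abstract}
When schools limit the number of students of each type and the types overlap, a stable outcome may fail to exist. Aziz, Gaspers, Sun and Walsh showed that, with strict preferences and no minimum quotas, deciding existence is NP-complete, even for two types, capacities and maximum quotas at most 2, and lists of length at most 4. In this paper, we give a short proof of this theorem. It uses only two kinds of schools, each listing three students, which act as NOT and OR gates. The stable outcomes then correspond one-to-one to the satisfying assignments of a formula. The proof also strengthens the theorem: hardness holds when all maximum quotas are 1, students list at most two schools, and schools list at most three students. Neither list bound can be lowered, and counting stable outcomes is \#P-complete under the same restrictions.
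\end{abstract}

\section{Introduction}

School choice programs often restrict how many students of each type a school may take~\cite{AS03}. If a student can have several types, these restrictions can rule out every stable outcome, and one would like to recognize when this happens.

Huang~\cite{Hu10} proved hardness in a related model where each institution classifies the applicants in its own way. Aziz, Gaspers, Sun and Walsh~\cite{AGSW} studied the question while relating diversity constraints to regional quotas. Their main technical theorem (Proposition~5.2 in the arXiv version) concerns strict preferences without minimum quotas. It states that deciding whether a stable outcome exists is NP-complete, even with two types, capacities and maximum quotas at most 2, and lists of length at most 4.

The known proofs build gadgets and trace blocking pairs through them. The proof in~\cite{AGSW} starts from 3-SAT with exactly two occurrences of each literal. It uses 22 students and 18 schools per variable and analyzes them in five lemmas. Chen, Ganian and Hamm~\cite[Theorem~2]{CGH20}, who corrected the conference version of~\cite{AGSW}, reduce from the same variant of 3-SAT. They also rely on an unsolvable gadget and verify the two directions separately. The design goes back to the work of McDermid and Manlove~\cite{MM10} on residents with sizes. Hu and Plaxton~\cite{HP26} recently described that work in terms of five gadgets (unstable, literal, bistable, variable and clause) and streamlined one of them.

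\paragraph{Contributions}
We prove the theorem of~\cite{AGSW} without examining a blocking pair in any gadget. If students list at most two schools, a stable outcome is described by one bit per student, which says whether her first choice rejects her. Each school expresses some of these bits in terms of others. Two kinds of three-student schools give the equations for negation and disjunction, and both directions of a reduction from ordinary SAT come down to one fact:
\begin{center}
\emph{the equation $z=\neg z\vee w$ has a solution $z$ if and only if $w$ is true.}
\end{center}
The only outside result in the proof is the NP-completeness of SAT. With no extra work, the maximum quotas drop to 1 and the list lengths drop to 2 for students and 3 for schools.

Several ingredients come from earlier work. Viewing stable matchings as solutions of a Boolean network is due to Mayr and Subramanian~\cite{MS92,Su94}, and Proposition~\ref{prop:bits} below is a simple variant of the standard fixed-point characterizations of stability~\cite{Ad00,Fl03}. Cs\'aji~\cite{Cs26} uses students with two choices as wires between gates, in PPAD-hardness proofs for other matching models. The priority pattern of our NOT school already occurs inside the gadgets of~\cite{AGSW,CGH20}, and our variable cycle lengthens a two-school cycle of~\cite{AGSW}. Representing variables by even cycles of negations and clauses by odd ones follows Chv\'atal's reduction for kernels of digraphs~\cite{Ch73}. What we add is the observation that a single school can serve as a whole gate, and the resulting construction with two types and short lists.

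\section{Model}

An instance of \emph{school choice with diversity constraints} has a set $S$ of students, a set $C$ of schools and a set $T$ of types. Student $s$ has a type vector $\tau_s\in\{0,1\}^T$. School $c$ has a capacity $q_c$ and a vector $\overline{\eta}_c$ of maximum quotas, one for each type. \emph{Throughout the paper there are no minimum quotas.} A set $A$ of students is \emph{admissible} for $c$ if
\[
|A|\le q_c \qquad\text{and}\qquad \sum_{s\in A}\tau_s\le\overline{\eta}_c \ \text{ in every coordinate}.
\]
Every subset of an admissible set is admissible.

Each student has a strict preference list of schools, all of which she prefers to being unmatched. Each school has a strict priority list of the students who list it. A \emph{contract} is a pair $(s,c)$ such that $s$ lists $c$, and an \emph{outcome} is a set $X$ of contracts.\footnote{The model of~\cite{AGSW} also allows contracts that one side finds unacceptable, and excludes them from stable outcomes. Our hard instances have no such contracts. For membership in NP, one simply checks in addition that none is used.} We write $S_c(X)$ for the set of students that $X$ assigns to $c$. The outcome is \emph{feasible} if it assigns each student to at most one school and each $S_c(X)$ is admissible for $c$.

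\begin{definition}[Stability~\cite{AGSW}]\label{def:stable}
A contract $(s,c)$ is a blocking pair for a feasible outcome $X$ if $s$ prefers $c$ to her assignment in $X$, and there is a possibly empty set $S'\subseteq S_c(X)$ of students with lower priority than $s$ such that $(S_c(X)\setminus S')\cup\{s\}$ is admissible for $c$. A feasible outcome without blocking pairs is stable.
\end{definition}

\section{Transformation from Stable Outcomes to Boolean Equations}

In this section, we express stability as a system of equations. Say that $s$ \emph{fits} at $c$ under $X$ if $s$ and the members of $S_c(X)$ with higher priority than $s$ together form an admissible set. In Definition~\ref{def:stable} we may always let $S'$ contain all members of $S_c(X)$ with lower priority than $s$. Hence:
\begin{quote}
$(*)$\quad A feasible outcome is stable if and only if no student fits at a school that she prefers to her assignment.
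\end{quote}

Now suppose that every student lists one or two schools. A vector $y\in\{0,1\}^S$ defines an outcome $X(y)$ as follows. Every student applies to her first choice. If $y_s=1$, then $s$ also applies to her second choice, provided she has one. Each school scans its applicants from highest to lowest priority, and admits an applicant whenever the admitted set stays admissible. We call $y$ \emph{consistent} if, for every student $s$,
\[
y_s=1 \iff s \text{ is rejected by her first choice}.
\]

\begin{proposition}\label{prop:bits}
If every student lists one or two schools, then $y\mapsto X(y)$ is a bijection from consistent vectors to stable outcomes.
\end{proposition}
\begin{proof}
Let $y$ be consistent. A student who applies twice is rejected at least once, so $X(y)$ is feasible. If $s$ prefers $c$ to her assignment, then $y_s=1$, so she applied to $c$ and was rejected. Thus she does not fit at $c$, and $X(y)$ is stable by~$(*)$. The map is injective because $y$ can be read off from $X(y)$.

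Conversely, let $X$ be stable, and set $y_s=1$ exactly when $X$ does not give $s$ her first choice. The applicants to $c$ are then the members of $S_c(X)$ and the students who prefer $c$ to their assignment. Under $X$, the former fit at $c$ by feasibility, and the latter do not by~$(*)$. By induction along its priority list, $c$ admits exactly $S_c(X)$. Hence $X(y)=X$ and $y$ is consistent. \qed
\end{proof}

\subsection*{Two kinds of schools}

From now on, a student's name also stands for her bit. We use the two schools in Table~\ref{tab:gates}. The school $\NOT(a,b,z)$ requires $\tau_b=(1,1)$ and $\{\tau_a,\tau_z\}=\{(1,0),(0,1)\}$. Thus $a$ and $z$ can attend it together, while $b$ can only attend it alone. The school $\OR(a,b,z)$ has a single seat and allows arbitrary type vectors.

\begin{table}[h]
\centering
\caption{Both schools have maximum quotas $(1,1)$ and priority list $a\succ b\succ z$.}
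\label{tab:gates}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|c|c|c|c}
school & capacity & second choice of & first choice of & equations\\
\hline
$\NOT(a,b,z)$ & 2 & $a$ & $b,\ z$ & $b=a,\quad z=\neg a$\\
$\OR(a,b,z)$ & 1 & $a,\ b$ & $z$ & $z=a\vee b$
\end{tabular}
\end{table}

The last column is exactly the consistency condition for the students who rank the school first:
\begin{itemize}
\item If $a$ applies to $\NOT(a,b,z)$, the school admits $a$, rejects $b$ and admits $z$. Otherwise it admits $b$ and rejects $z$.
\item The school $\OR(a,b,z)$ rejects $z$ if and only if $a$ or $b$ applies.
\end{itemize}

\section{Complexity Results}

We first prove the theorem of~\cite{AGSW} with smaller bounds. We then show that the bounds on lists and capacities cannot be reduced further.

\subsection*{Complexity of deciding whether a stable outcome exists}

We reduce from the following NP-complete problem~\cite{Co71}.

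\begin{center}
\fbox{\begin{minipage}{0.94\columnwidth}
\textsc{SAT}\\[4pt]
\begin{tabular}{l p{0.8\linewidth}}
Input: & A set $U$ of variables and clauses $w_1,\dots,w_m$ with $m\ge 1$, each a disjunction of one or more distinct literals.\\
Question: & Does some assignment $\alpha:U\to\{0,1\}$ satisfy every clause?
\end{tabular}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:main}
For school choice with diversity constraints, strict preferences and no minimum quotas, deciding whether a stable outcome exists is NP-complete. This remains true with two types, all maximum quotas equal to 1, capacities at most 2, preference lists of length at most 2 and priority lists of length at most 3.
\end{proposition}
\begin{proof}
Feasibility and the condition in~$(*)$ can be checked in polynomial time, so the problem is in NP. For hardness, take an instance of \textsc{SAT}.

For each variable $u$ and each $j\in\{1,\dots,m\}$, create the two schools
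\begin{equation}\label{eq:var}
\NOT(a^j_u,\ b^j_u,\ a^j_{\bar u})
\qquad\text{and}\qquad
\NOT(a^j_{\bar u},\ b^j_{\bar u},\ a^{j+1}_u),
\end{equation}
where $a^{m+1}_u$ means $a^1_u$. For each clause $w_j=\ell_1\vee\dots\vee\ell_r$, create the schools
\begin{equation}\label{eq:clause}
\OR(z^j_{k-1},\ b^j_{\ell_k},\ z^j_k)\ \text{ for } k=1,\dots,r,
\qquad\text{and}\qquad
\NOT(z^j_r,\ d^j,\ z^j_0).
\end{equation}
The students are those named in \eqref{eq:var} and \eqref{eq:clause}, with the following type vectors:
\[
(1,0):\ a^j_u,\ z^j_1,\dots,z^j_r;
\qquad
(0,1):\ a^j_{\bar u},\ z^j_0;
\qquad
(1,1):\ b^j_u,\ b^j_{\bar u},\ d^j.
\]
Every $\NOT$ school has the types it requires. Table~\ref{tab:gates} gives each student exactly one first choice and at most one second choice. Indeed, each $a$-student and each $z$-student links two consecutive schools of a cycle, $b^j_\ell$ has a second choice exactly when $\ell$ occurs in $w_j$, and $d^j$ has none. The instance meets the stated bounds and is built in polynomial time. By Proposition~\ref{prop:bits}, its stable outcomes correspond one-to-one to the solutions of the equations in Table~\ref{tab:gates}, which we now solve.

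The schools in~\eqref{eq:var} give
\[
a^j_{\bar u}=\neg a^j_u,\qquad a^{j+1}_u=\neg a^j_{\bar u},\qquad b^j_\ell=a^j_\ell\quad(\ell=u,\bar u).
\]
So $a^j_u$ does not depend on $j$, and its value is free. There is thus exactly one solution for each assignment $\alpha$, namely $a^j_\ell=b^j_\ell=\alpha(\ell)$ for all literals $\ell$ and all $j$.

Given $\alpha$, the schools in~\eqref{eq:clause} give
\[
d^j=z^j_r,\qquad z^j_0=\neg z^j_r,\qquad z^j_k=z^j_{k-1}\vee\alpha(\ell_k)\quad(k=1,\dots,r).
\]
The bit $z^j_r$ determines the others, and substitution leaves the single condition
\[
z^j_r=\neg z^j_r\vee\alpha(\ell_1)\vee\dots\vee\alpha(\ell_r).
\]
The value $z^j_r=0$ never meets it, and $z^j_r=1$ meets it exactly when $\alpha$ satisfies $w_j$. Hence the stable outcomes correspond one-to-one to the satisfying assignments. \qed
\end{proof}

\begin{example}
The formula with the single clause $u$ yields four schools (superscripts omitted):
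\[
\begin{array}{ll}
c_1=\NOT(a_u,b_u,a_{\bar u}),\qquad & c_2=\NOT(a_{\bar u},b_{\bar u},a_u),\\
c_3=\OR(z_0,b_u,z_1), & c_4=\NOT(z_1,d,z_0).
\end{array}
\]
Setting $u$ to true gives the only stable outcome. It places $a_u$ and $a_{\bar u}$ at $c_1$, $b_{\bar u}$ at $c_2$, $b_u$ at $c_3$, and $z_0$ and $z_1$ at $c_4$. Setting $u$ to false keeps $b_u$ at $c_1$. Then $c_3$ requires $z_1=z_0$, whereas $c_4$ requires $z_0=\neg z_1$.
\end{example}

Counting the satisfying assignments of a \textsc{SAT} instance is \#P-complete~\cite{Va79}, and our reduction preserves their number.

\begin{corollary}
Under the restrictions of Proposition~\ref{prop:main}, counting stable outcomes is \#P-complete.
\end{corollary}

\subsection*{Tightness of the bounds}

\begin{proposition}
Without minimum quotas, a stable outcome exists whenever i) every student lists at most one school, ii) every school lists at most two students, or iii) every capacity is at most 1.
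\end{proposition}
\begin{proof}
In case i), discard the students with empty lists. The applications do not depend on $y$, so the vector that records the rejections is consistent, and Proposition~\ref{prop:bits} applies.

In cases ii) and iii), delete each contract $(s,c)$ for which $\{s\}$ is not admissible for $c$. Such a contract neither blocks nor belongs to a feasible outcome. At every school, the admissible sets of listed students are now all sets of size at most 1, or all sets of size at most 2. This is the classical college admissions problem, which always has a stable outcome~\cite{GS62}. \qed
\end{proof}

\section{Summary and Discussion}

We proved the NP-completeness theorem of~\cite{AGSW} by turning stability into Boolean equations and solving them by substitution. The construction also isolates the role of overlapping types. They are needed only in the $\NOT$ school, where the arrival of one student displaces a second and thereby makes room for a third.

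Aziz et al.\ also transform their instances into hospital-doctor matching with regional quotas. A school becomes one hospital per type vector, and its capacity and quotas become regional quotas on the corresponding contracts. This preserves feasibility, but stability needs care. Definition~2 of~\cite{AGSW}, as printed, lets a doctor displace only doctors at the hospital she applies to, and under that reading one direction of their Proposition~3.3 fails. Take one school with a single seat, maximum quotas 1, and two students $s_1\succ s_2$ with different type vectors. Assigning the seat to $s_2$ is unstable. Its image is stable, because the region is full and the hospital of $s_1$ has nobody to displace.

If a doctor may instead displace lower-priority doctors anywhere in the region that represents the school, the two blocking conditions coincide, and the hardness in Proposition~\ref{prop:main} transfers. For the printed definition, hardness follows from a separate result of Hamada and Miyazaki~\cite[Theorem~4]{HM21}. They show that deciding whether a strongly stable matching exists is NP-complete when doctors and hospitals have lists of length at most 2 and regions contain at most two hospitals. Strong stability agrees with the printed definition when each region's priority ordering extends those of its hospitals.

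Finally, the absence of minimum quotas is what justifies~$(*)$. When they are allowed, the existence problem is $\Sigma_2^{\mathrm P}$-complete in general~\cite{CGH20}.

\end{document}
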